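# Quantum capacity can be exceeded at second order with arbitrarily small error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the quantum capacity comes with no universal error floor. For every $\varepsilon>0$ we construct a finite-dimensional memoryless channel, determine its quantum capacity $Q$ exactly, and find a constant $c>0$ such that $n$ uses generate $nQ+c\sqrt n$ ebits with fidelity at least $1-\varepsilon$, for all large $n$. No feedback or other assistance is used. The Gaussian second-order formula, which forbids such an excess at errors below one half, therefore fails for quantum communication. All our channels have the same capacity. Their direct sum is a single memoryless channel, infinite-dimensional but of finite capacity, on which $nQ+a_n$ ebits can be generated with fidelity tending to one whenever $a_n=o(\sqrt n)$. The excess is sublinear and so is consistent with the strong converse. The proof uses a cyclic chain of codebooks in which the fluctuations seen by the receiver and by the environment nearly cancel, and a quantum key of fixed size that makes these inputs capacity achieving.

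## I. Introduction

The capacity $C$ of a classical channel separates the rates at which the error can vanish from those at which it must tend to one [1, 2]. Strassen [3] resolved the transition between the two regimes; see also [4, 5]. For a discrete memoryless channel, the largest code of length $n$ and error $\varepsilon$ has size
$$
\log M^\star(n,\varepsilon)=nC+\sqrt{nV_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n). \tag{1}
$$
Here $\Phi$ is the standard normal distribution function and $V_\varepsilon\ge0$ is the dispersion. One consequence of Eq. (1) does not depend on the channel: codes that exceed $nC$ by order $\sqrt n$ fail, asymptotically, at least half of the time.

For quantum information the threshold is the quantum capacity [6],
$$
Q(\mathcal N)=\lim_{n\to\infty}\frac1nQ^{(1)}(\mathcal N^{\otimes n}),\qquad Q^{(1)}(\mathcal M)=\max_\rho\,[H(B)-H(E)], \tag{2}
$$
where $B$ and $E$ are the outputs of the channel and of its complement. Cheng and Tomamichel [7], and by another method Beigi and Tomamichel [8], recently proved an exponential strong converse at $Q(\mathcal N)$ for every finite-dimensional channel. Reference [7] explicitly makes no claim about the transition point itself. Its continuity modulus, used at Rényi order $1+(n\log n)^{-1/2}$, gives
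$$
\log M^\star(n,\varepsilon)\le nQ(\mathcal N)+O\big(\sqrt{n\log n}\big). \tag{3}
$$
This leaves a window above capacity. We ask whether codes in that window must be unreliable, as they are classically.

Earlier second-order results suggest that they must. Formula (1) holds for classical-quantum channels [9] and for classical communication over several families of quantum channels [10]. For quantum communication, a lower bound of the same form holds in general [11, 12]. It is tight for qubit dephasing [12] and, by recent work of Mao and Fang, for all channels sufficiently close to a reversible one [13]; see also [14] for the erasure channel. Wagner, Shende and Altuğ [15] improved on Eq. (1) for some classical channels by skewing the fluctuations of the information density, but their scheme needs feedback.

We show that the answer is nevertheless no. For any prescribed error there is a finite-dimensional channel whose second-order term is strictly positive at that error (Theorem 3). The capacity stays fixed as the error decreases. Consequently, one infinite-dimensional memoryless channel supports vanishing error at rates that lie strictly above its capacity at every large block length (Theorem 4). We do not obtain this last conclusion in finite dimension.

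Section II outlines the argument and states the results. Section III defines the channels and computes their capacity, Section IV constructs the codes, and Section V proves the main theorems. Section VI concludes. The appendices contain a one-shot coding bound and the extension to entanglement transmission.

## II. Proof Outline and Main Results

### A. Mean and quantiles of the coherent information

Logarithms are binary unless written $\ln$, and $(x)_+=\max\{x,0\}$. An $(n,M)$ entanglement-generation code consists of a state on $RA^n$ and a decoding channel $B^n\to B_0$, with $\dim R=\dim B_0=M$. Its fidelity $F$ is the expectation, in the decoded state, of the projector $\Psi$ onto a fixed maximally entangled state of $RB_0$. We write $M^\star(n,\varepsilon;\mathcal N)$ for the largest $M$ compatible with $F\ge1-\varepsilon$.

Let $V:A\to BE$ be a Stinespring isometry, let $\rho$ be an input, and put $\omega_{BE}=V\rho V^\dagger$. Measure $B$ and $E$ in eigenbases of $\omega_B$ and $\omega_E$. If the outcomes have eigenvalues $b$ and $t$, set
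$$
Z=\log t-\log b. \tag{4}
$$
We call $Z$ the coherent information density of $\rho$. Its mean is $H(B)-H(E)$, and its quantiles are achievable code sizes.

**Proposition 1 (One-shot coding bound).** *For every finite-dimensional channel, every input, every real $z$ and every integer $M\ge1$, there is a one-use code of size $M$ with*
$$
\sqrt{1-F}\le\sqrt{\Pr[Z<z]}+\big(2M\,2^{-z}\big)^{1/4}. \tag{5}
$$

Bounds of this kind are standard [11, 12]. We prove this version in Appendix A.

For $n$ uses, the capacity imposes $\mathbb EZ\le nQ$. We therefore need an input for which $Z$ lies slightly above $nQ$ with high probability and far below it with small probability. Sums of many independent bounded terms do not behave in this way at scale $\sqrt n$, so the input must be strongly correlated.

### B. A cyclic chain of codebooks

Suppose that each use carries $m$ classical symbols $u_1,\dots,u_m$, with indices modulo $m$. The channel announces a random index $j$ and draws a noise symbol $e$. The receiver obtains $u_j+e$ and the environment obtains $u_{j+1}+e$.

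Across the $n$ uses, draw the $a$th symbols from a random codebook of size $2^{\kappa_a}$. The uses with $j=a$ give the receiver some amount $\iota_a$ of information about codeword $a$. Because the noise is shared, they give the environment the same amount of information about codeword $a+1$. We will see that the resulting contribution to $Z$ is, up to negligible terms,
$$
\sum_{a=1}^m\big[(\iota_a-\kappa_{a+1})_+-(\iota_a-\kappa_a)_+\big],\qquad \kappa_{m+1}=\kappa_1. \tag{6}
$$

Choose $\kappa_1>\dots>\kappa_m$ in the upper tail of the common distribution of the $\iota_a$. The first $m-1$ terms are then nonnegative, and for large $m$ at least one of them is very likely to be of order $\sqrt n$. The last term makes the mean zero, but it vanishes unless $\iota_m$ is atypically large.

### C. Making the chain capacity achieving

A quantum channel also accepts superpositions of the symbols, and these could raise the capacity. Any increase, however small, would outweigh a gain of order $\sqrt n$. Dephasing the symbols does not help, because it reveals them to the environment.

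Instead we transmit a key register noiselessly and use a randomly chosen part of it to mask the coherences that the environment could observe. The receiver holds the whole key. Any coherence that lowers the entropy of the environment then lowers the entropy of the receiver by at least as much. Only three symbols need masking in each use, so the size of the key is independent of $m$.

Put
$$
L=1944,\qquad Q_0=3L\log3.
$$
We have not tried to optimize these constants. The channels $\mathcal N_m$, for $m\ge4$, are defined in Eq. (10) below.

**Proposition 2 (Exact capacity).** *For all $m\ge4$ and $n\ge1$, one has $Q^{(1)}(\mathcal N_m^{\otimes n})=nQ_0$. In particular, $Q(\mathcal N_m)=Q_0$.*

### D. Communication above capacity

**Theorem 3 (No universal error floor).** *Let $m\ge4$ and $\varepsilon_m=(1+\ln m)/(m-1)$. There is a constant $c_m>0$ such that the finite-dimensional channel $\mathcal N_m$ satisfies*
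$$
\log M^\star(n,\varepsilon_m;\mathcal N_m)\ge nQ(\mathcal N_m)+c_m\sqrt n \tag{7}
$$
*for all sufficiently large $n$.*

Since $\varepsilon_m\to0$, every positive error is covered. For example, $m=1000$ gives fidelity above $99\%$. By Eq. (3), no finite-dimensional channel can improve the order of the excess by more than a factor $\sqrt{\log n}$.

Let $\mathcal N_\infty=\bigoplus_{m\ge4}\mathcal N_m$ be the channel that measures which summand contains the input, announces it, and applies the corresponding $\mathcal N_m$. Its capacity is defined operationally, as the supremum of the rates achievable with fidelity tending to one.

**Theorem 4 (Vanishing error above capacity).** *The infinite-dimensional memoryless channel $\mathcal N_\infty$ has quantum capacity $Q_0$. For every $0<\varepsilon<1/2$,*
$$
\liminf_{n\to\infty}\frac{\log M^\star(n,\varepsilon;\mathcal N_\infty)-nQ_0}{\sqrt n}>0. \tag{8}
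$$
*For every sequence $a_n=o(\sqrt n)$, there are $(n,M_n)$ codes for $\mathcal N_\infty$ such that*
$$
\log M_n\ge nQ_0+a_n\quad\text{for all large }n,\qquad F_n\to1. \tag{9}
$$

Apart from a classical record that both parties receive, the receiver and the environment of $\mathcal N_\infty$ hold systems of fixed finite dimension.

## III. The channels and their capacity

### A. Construction

Qutrits have basis $\mathbb Z_3$, and $\zeta=e^{2\pi i/3}$. Fix
$$
(p_0,p_1,p_2)=\big(\tfrac23,\tfrac16,\tfrac16\big),\qquad |\varphi\rangle_{YY'}=\sum_{e\in\mathbb Z_3}\sqrt{p_e}\,|e\rangle|e\rangle .
$$
The input of $\mathcal N_m$ consists of qutrits $U_1,\dots,U_m$, indexed modulo $m$, and a key $K=K_1\cdots K_L$. Each $K_l$ consists of three qutrits, so $\log\dim K=Q_0$. The channel acts as follows.

1. It draws $j\in\mathbb Z_m$ and $l\in\{1,\dots,L\}$ uniformly.
2. It prepares $\varphi$, and coherently adds $U_j$ to $Y$ and $U_{j+1}$ to $Y'$.
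3. It applies the Fourier transform to each $U_a$. Call the resulting register $G$.
4. It coherently adds $K_l$ to entries $j,j+1,j+2$ of $G$, and then measures $G$.
5. It gives $j$, $l$ and the measurement outcome to both parties. The receiver also gets $YK$, and the environment gets $Y'$.

Write $k_l^{[j]}\in\mathbb Z_3^m$ for the vector that equals $k_l$ in positions $j,j+1,j+2$ and is zero elsewhere. The Stinespring isometry is
$$
V|u,k\rangle=\frac1{\sqrt{mL3^m}}\sum_{j,l,g,e}\sqrt{p_e}\;\zeta^{g\cdot u}\,|x,\,u_j+e,\,k\rangle_B\,|x,\,u_{j+1}+e\rangle_E,\qquad x=\big(j,\,l,\,g+k_l^{[j]}\big). \tag{10}
$$
For $u=0$, a shift of the summation variable $g$ shows that $K$ is transmitted perfectly. Hence $Q^{(1)}(\mathcal N_m^{\otimes n})\ge nQ_0$.

### B. Comparing the two outputs

For $\tau>0$, consider the Hilbert space norm
$$
\|X\|_\tau^2=\int_0^\infty\operatorname{Tr}\big[X^\dagger(\tau+r)^{-1}X(\tau+r)^{-1}\big]\,\mathrm dr .
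$$
We compare relative entropies through this norm, following Gao and Rouzé [16].

**Fact 1 (Relative entropy and its Hessian [16]).** *If $0<\tau\le c\tau'$, then $\|X\|_{\tau'}^2\le c\|X\|_\tau^2$. For states $\rho$ and $\sigma>0$,*
$$
(\ln2)\,D(\rho\|\sigma)=\int_0^1(1-s)\,\|\rho-\sigma\|^2_{s\rho+(1-s)\sigma}\,\mathrm ds .
$$

Since $s\rho+(1-s)\sigma\ge(1-s)\sigma$, it follows that whenever $\rho,\sigma\le c\nu$,
$$
\frac1{2c}\|\rho-\sigma\|_\nu^2\le(\ln2)\,D(\rho\|\sigma)\le\|\rho-\sigma\|_\sigma^2 . \tag{11}
$$

The receiver at index $j$ and the environment at index $j-1$ both obtain a noisy copy of $U_j$. Their outputs differ in which neighbor of $U_j$ is leaked to the other party.

To isolate this difference, define two channels $\mathcal C_+$ and $\mathcal C_-$ on three qutrits $U_-U_0U_+$. The channel $\mathcal C_\pm$ prepares $\varphi$, adds $U_0$ to $Y$ and $U_\pm$ to $Y'$, and discards $Y'$. It then Fourier transforms and measures the three input qutrits, with outcome $G\in\mathbb Z_3^3$. Its output is $GY$. We write $\pi$ for a maximally mixed state.

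**Lemma 5 (Comparison of coherences).** *Let $\tau$ be a state on $U_-U_0U_+W$, where $W$ is any finite-dimensional system, and put $\beta^\pm=(\mathcal C_\pm\otimes\mathrm{id}_W)(\tau)$. The two states have the same marginal $\sigma$ on $YW$. This marginal depends only on the diagonal blocks $\langle u|\tau|u\rangle$, and*
$$
D(\beta^-\|\pi_G\otimes\sigma)\le L\;D(\beta^+\|\pi_G\otimes\sigma). \tag{12}
$$

*Proof.* Restrict $W$ to the support of $\tau_W$. For $d=(d_-,d_0,d_+)\in\mathbb Z_3^3$ and $v,h,e\in\mathbb Z_3$, define
$$
t_d(v)=\sum_{u:\,u_0=v}\langle u|\tau|u+d\rangle,\qquad q_h(e)=\sqrt{p_e\,p_{e-h}} .
$$
Each $t_d(v)$ is an operator on $W$.

Consider the input $|u\rangle\langle u+d|$. Tracing out $Y'$ forces the noise symbols $e$ in the ket and $e'$ in the bra to satisfy $e'=e-d_\pm$. Therefore
$$
\beta^\pm=\frac1{27}\sum_{g,d}\zeta^{-g\cdot d}\,|g\rangle\langle g|\otimes\sum_{y}|y\rangle\langle y+d_0-d_\pm|\otimes(q_{d_\pm}*t_d)(y), \tag{13}
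$$
where $*$ is convolution on $\mathbb Z_3$. For either sign, the term $d=0$ equals $\pi_G\otimes\sigma$ with
$$
\sigma=\sum_y|y\rangle\langle y|\otimes(p*t_0)(y).
$$
All other terms vanish when $G$ is traced out. This proves the claims about $\sigma$.

Put $\nu=\pi_G\otimes\pi_Y\otimes\tau_W$ and $X^\pm=\beta^\pm-\pi_G\otimes\sigma$. The operators $t_0(v)$ are positive semidefinite and sum to $\tau_W$, and $\frac16\le p_e\le\frac23$. Also $\beta^+\le I_G\otimes\sigma$, because $G$ is classical. Thus
$$
\tfrac12\nu\le\pi_G\otimes\sigma\le2\nu,\qquad\beta^+\le54\,\nu .
$$
Fact 1 and Eq. (11) now give
$$
(\ln2)\,D(\beta^-\|\pi_G\otimes\sigma)\le2\|X^-\|_\nu^2,\qquad\|X^+\|_\nu^2\le108\,(\ln2)\,D(\beta^+\|\pi_G\otimes\sigma). \tag{14}
$$

Since $\nu=\frac1{81}I_{GY}\otimes\tau_W$, the quantity $\|X\|_\nu^2$ is $81$ times the sum of $\|\cdot\|_{\tau_W}^2$ over the matrix blocks of $X$ with respect to $GY$. Apply Parseval's identity to Eq. (13), first in $g$ and then in $y$. With $\widehat f(s)=\sum_y\zeta^{sy}f(y)$, this yields
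$$
\|X^\pm\|_\nu^2=\sum_{d\ne0}\sum_{s\in\mathbb Z_3}|\widehat q_{d_\pm}(s)|^2\,\big\|\widehat t_d(s)\big\|_{\tau_W}^2 . \tag{15}
$$
We have $q_0=p$, while $q_1$ and $q_2$ are permutations of $(\frac13,\frac13,\frac16)$. Hence, for every $h$,
$$
|\widehat q_h(0)|\in\{1,\tfrac56\},\qquad|\widehat q_h(\pm1)|\in\{\tfrac12,\tfrac16\}.
$$
A termwise comparison in Eq. (15) gives $\|X^-\|_\nu^2\le9\|X^+\|_\nu^2$. Together with Eq. (14), this proves the lemma, since $2\cdot9\cdot108=L$. ∎

### C. Proof of Proposition 2

The random choice of $l$ absorbs the factor $L$ in Eq. (12).

**Lemma 6 (Entropy difference with side information).** *For the channel $\mathcal N_m$, every finite-dimensional system $T$, and every input state on $UKT$,*
$$
H(BT)-H(ET)\le Q_0 . \tag{16}
$$

*Proof.* Dephasing $K$ at the input leaves the state on $ET$ unchanged. On $BT$ it dephases the output copy of $K$, which cannot lower the entropy. We may therefore assume that $K$ is classical.

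For classical $K$, step 4 is equivalent to measuring $G$ first and adding the key afterwards. Let $\Omega^j$ be the state on $GYY'KT$ at index $j$, with $G$ measured but not yet masked. The receiver knows $K$ and can remove the mask. The entropy of $(j,l)$ appears on both sides and cancels. After shifting the index in the environment's sum, we obtain
$$
H(BT)-H(ET)=\frac1m\sum_j\Big[H(GYKT)_{\Omega^j}-\frac1L\sum_lH\big(G+K_l^{[j-1]},\,Y'T\big)_{\Omega^{j-1}}\Big]. \tag{17}
$$
We show that each bracket is at most $Q_0$.

Fix $j$ and let $S=\{j-1,j,j+1\}$. In both terms of the bracket, the qutrits outside $S$ are only Fourier transformed and measured, and their outcomes are not masked. Let $W$ consist of these outcomes and $T$. After these measurements the input has the form $\sum_k|k\rangle\langle k|\otimes\rho^k_{U_SW}$.

Adding $k_l$ to $G_S$ is equivalent to applying the diagonal unitary $D_{k_l}=\sum_u\zeta^{-k_l\cdot u}|u\rangle\langle u|$ to $U_S$ at the input. Set
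$$
\tau^l=\sum_kD_{k_l}\,\rho^k\,D_{k_l}^\dagger .
$$
Under $\Omega^j$, the state of $(G_S+K_l,Y,W)$ is $(\mathcal C_+\otimes\mathrm{id})(\tau^l)$. Under $\Omega^{j-1}$, the state of $(G_S+K_l,Y',W)$ is $(\mathcal C_-\otimes\mathrm{id})(\tau^l)$, by the symmetry of $\varphi$.

All the $\tau^l$ have the same diagonal blocks, so the marginal $\sigma$ of Lemma 5 does not depend on $l$. Define
$$
\Delta_l^\pm=D\big((\mathcal C_\pm\otimes\mathrm{id})(\tau^l)\,\big\|\,\pi\otimes\sigma\big).
$$
The environment's term with index $l$ in Eq. (17) then equals
$$
H(\sigma)+3\log3-\Delta_l^- . \tag{18}
$$

For the receiver, the map $(G_S,K)\mapsto(G_S,\,G_S+K_1,\dots,G_S+K_L)$ is a bijection. Strong subadditivity gives
$$
\begin{aligned}
H(G_SKYW)&\le H(\sigma)+H(G_S|YW)+\sum_lH(G_S+K_l\,|\,YW)\\
&\le H(\sigma)+3\log3+Q_0-\sum_l\Delta_l^+ .
\end{aligned}\tag{19}
$$
The bracket is thus at most $Q_0-\sum_l(\Delta_l^+-\Delta_l^-/L)$. Every summand is nonnegative by Lemma 5. ∎

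We pass to $n$ uses by exchanging one output at a time. This telescoping goes back to Csiszár and Körner [17], and a related one is used in [7, 18].

*Proof of Proposition 2.* For any input on $A^n$, put $T_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n$. Lemma 6 gives
$$
H(B^n)-H(E^n)=\sum_{i=1}^n\big[H(B_iT_i)-H(E_iT_i)\big]\le nQ_0 . \tag{20}
$$
The matching lower bound was noted after Eq. (10). ∎

## IV. Codes with a skewed information density

### A. Inputs built from classical codebooks

For each $a\in\{1,\dots,m\}$, let $\mathcal B_a$ be a list of $2^{\kappa_a}$ words in $\mathbb Z_3^n$. Choose one entry $c^a$ uniformly from each list, independently. In use $i$, prepare $U_a$ in the basis state $|c^a_i\rangle$ and prepare $K$ maximally mixed. Averaging over the choices defines an input on $A^n$.

Let $J_a=\{i:j_i=a\}$. By Eq. (10), measuring $Y^n$ and $Y'^n$ in the computational basis gives
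$$
y_i=c_i^a+e_i,\qquad y_i'=c_i^{a+1}+e_i\qquad(i\in J_a),
$$
where the $e_i$ are independent with law $p$. For $J\subseteq\{1,\dots,n\}$, define
$$
\Lambda_a(y_J)=2^{-\kappa_a}\sum_{c\in\mathcal B_a}\ \prod_{i\in J}3p_{y_i-c_i} . \tag{21}
$$
This is the law of a noisy codeword from $\mathcal B_a$, restricted to $J$, divided by the uniform law.

For a basis input, the symbol received by either party determines $e$. Both output marginals are therefore diagonal in the computational basis. The public record and the key are uniform, and the codewords are independent. The eigenvalues associated with the two measurement outcomes are thus
$$
b=\frac{2^{-nQ_0}}{(mL3^{m+1})^n}\prod_a\Lambda_a(y_{J_a}),\qquad t=\frac1{(mL3^{m+1})^n}\prod_a\Lambda_{a+1}(y'_{J_a}).
$$
Consequently,
$$
Z=nQ_0+\sum_{a=1}^m\big[\log\Lambda_{a+1}(y'_{J_a})-\log\Lambda_a(y_{J_a})\big]. \tag{22}
$$

Now draw all entries of all lists independently and uniformly from $\mathbb Z_3^n$, and set
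$$
\iota_a=\sum_{i\in J_a}\log(3p_{e_i}). \tag{23}
$$
The next estimate is of the kind used in channel resolvability [19].

**Lemma 7 (Output density of a random codebook).** *Let $r\ge0$. Except with probability $4m2^{-r}$, taken over the lists and the measurement outcomes,*
$$
Z\ge nQ_0+\sum_{a=1}^m\big[(\iota_a-\kappa_{a+1})_+-(\iota_a-\kappa_a)_+\big]-m(2r+1). \tag{24}
$$

*Proof.* Condition on $j_1,\dots,j_n$.

The transmitted entry contributes $2^{\iota_a-\kappa_a}$ to $\Lambda_a(y_{J_a})$. The other entries of $\mathcal B_a$ are uniform and independent of $y_{J_a}$, so their total contribution has mean at most one. By Markov's inequality, except with probability $2^{-r}$,
$$
\log\Lambda_a(y_{J_a})\le\log\big(2^{\iota_a-\kappa_a}+2^r\big)\le(\iota_a-\kappa_a)_++r+1 .
$$

For the environment, the transmitted entry alone gives $\Lambda_{a+1}(y'_{J_a})\ge2^{\iota_a-\kappa_{a+1}}$. Given the lists, $y'_{J_a}$ has law $3^{-|J_a|}\Lambda_{a+1}$. Hence the event $\Lambda_{a+1}(y'_{J_a})<2^{-r}$ has probability at most $2^{-r}$. Outside this event,
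$$
\log\Lambda_{a+1}(y'_{J_a})\ge(\iota_a-\kappa_{a+1})_+-r .
$$
Insert both estimates into Eq. (22) and take a union bound. ∎

### B. Choosing the codebook sizes

**Fact 2 (Slepian's inequality [20]).** *If $X_1,\dots,X_k$ are jointly Gaussian with mean zero, variance one and nonpositive pairwise covariances, then $\Pr[\max_aX_a\le s]\le\Phi(s)^k$.*

**Lemma 8 (Density above its mean).** *For every $m\ge4$, there are a constant $c_m>0$ and inputs to $\mathcal N_m^{\otimes n}$ whose coherent information densities satisfy*
$$
\limsup_{n\to\infty}\Pr\big[Z<nQ_0+2c_m\sqrt n\big]<\varepsilon_m . \tag{25}
$$

*Proof.* Define $s$ by $1-\Phi(s)=(\ln m)/(m-1)$. Then $\Phi(s)^{m-1}\le1/m$. By continuity, we may fix $\delta>0$ with
$$
1-\Phi(s)+\Phi(s+\delta)^{m-1}<\varepsilon_m . \tag{26}
$$

The variable $\log(3p_e)$ equals $+1$ with probability $2/3$ and $-1$ otherwise. Hence $(\iota_1,\dots,\iota_m)$ is a sum of $n$ independent copies of a bounded vector. The coordinates of that vector have mean $1/(3m)$, variance $v=1/m-1/(9m^2)$, and pairwise covariance $-1/(9m^2)$. For large $n$, choose
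$$
\kappa_a=\Big\lceil\frac n{3m}+\sqrt{nv}\,\Big(s+\delta\,\frac{m-a}m\Big)\Big\rceil,\qquad a=1,\dots,m . \tag{27}
$$

Let $\mathcal G$ be the event that $\iota_m\le\kappa_m$ and that $\iota_a\ge\kappa_1$ for at least one $a<m$. The multivariate central limit theorem and Fact 2 show that $\limsup_n\Pr[\mathcal G^{\mathrm c}]$ is at most the left side of Eq. (26).

Consider the sum in Eq. (24) on the event $\mathcal G$.

- The term $a=m$ vanishes, because $\iota_m\le\kappa_m\le\kappa_1$.
- Each term with $a<m$ is nonnegative, because $\kappa_{a+1}\le\kappa_a$.
- A term with $a<m$ and $\iota_a\ge\kappa_1$ equals $\kappa_a-\kappa_{a+1}$, which is at least $\delta\sqrt{nv}/m-1$.

Take $r=n^{1/4}$ and $c_m=\delta\sqrt v/(3m)$. Lemma 7 then gives Eq. (25) on average over the lists. For each $n$, fix lists for which the probability is no larger than its average. ∎

**Remark 9.** For these inputs, the dependence on $m$ is optimal up to the logarithm. Fix the lists, the codewords and the noise, and write $h(j^n)=\sum_a\log\Lambda_a(y_{J_a})$. Equation (22) reads $Z-nQ_0=h(j^n+1)-h(j^n)$, where every index is shifted by one. The $m$ cyclic shifts of $j^n$ are equally likely, and the corresponding differences sum to zero. Hence $\Pr[Z\le nQ_0]\ge1/m$.

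## V. Proofs of the main theorems

*Proof of Theorem 3.* Apply Proposition 1 to $\mathcal N_m^{\otimes n}$ and the input from Lemma 8, with
$$
z=nQ_0+2c_m\sqrt n,\qquad M=\big\lceil2^{nQ_0+c_m\sqrt n}\big\rceil .
$$
The second term of Eq. (5) tends to zero, so $\limsup_n(1-F)<\varepsilon_m$. Proposition 2 identifies $Q_0$ with $Q(\mathcal N_m)$. ∎

*Proof of Theorem 4.* We first recall the usual weak converse. Let $\rho_{RB_0}$ be the decoded state of a code for a finite-dimensional channel $\mathcal M$. The test $\Psi$ accepts $\rho_{RB_0}$ with probability $F$ and accepts $\pi_R\otimes\rho_{B_0}$ with probability $M^{-2}$. Data processing and convexity of $-H(R|B)$ give
$$
Q^{(1)}(\mathcal M)\ge D(\rho_{RB_0}\|\pi_R\otimes\rho_{B_0})-\log M\ge(2F-1)\log M-1 . \tag{28}
$$

Every finite direct sum of the channels $\mathcal N_m$ satisfies Eq. (16). Indeed, both parties learn the summand, so the entropy difference is an average of differences covered by Lemma 6. Equations (20) and (28) then give
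$$
(2F-1)\log M\le nQ_0+1 \tag{29}
$$
for every $(n,M)$ code supported on finitely many summands. Any input state for $\mathcal N_\infty^{\otimes n}$ is a trace-norm limit of such states, so Eq. (29) holds for all codes for $\mathcal N_\infty$. Its capacity is therefore at most $Q_0$. Perfect transmission of $K$ gives equality.

A code for $\mathcal N_m$ is also a code for $\mathcal N_\infty$. Theorem 3 with $\varepsilon_m\le\varepsilon$ proves Eq. (8).

Finally, let $a_n=o(\sqrt n)$. Choose integers $n_4<n_5<\cdots$ such that Eq. (7) and $a_n\le c_m\sqrt n$ both hold for all $n\ge n_m$. For $n_m\le n<n_{m+1}$, use the code for $\mathcal N_m$. The error is at most $\varepsilon_m$, which tends to zero. This proves Eq. (9). ∎

## VI. Conclusion

The strong converse makes the quantum capacity of a finite-dimensional channel a sharp threshold at first order. At second order we have found that it differs from the classical threshold: no positive error is small enough to keep the codes of every channel within $o(\sqrt n)$ of $nQ$ from above. This happens for channels with additive coherent information whose capacity is attained with zero error, and their capacity need not grow as the error decreases. Some positive capacity is necessary, because Eq. (28) limits the fidelity to $\frac12+\frac1{2\log M}$ when $Q=0$.

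Two questions remain open. The input dimension of $\mathcal N_m$ grows with $m$, and we do not know whether one finite-dimensional channel can exceed $nQ$ by an unbounded amount with vanishing error. We also do not know whether a similar effect occurs for classical communication with entangled codewords. Our construction relies on the coherent information being a difference of two entropies that the encoder can shape separately.

## Appendix A: One-shot coding bound

We combine Gaussian random codes [21] with the weighted second-moment method for decoupling [22].

*Proof of Proposition 1.* Let $|\omega\rangle_{R_0BE}$ be the Stinespring output of a purification of the input. Restrict $E$ to the support of $\omega_E=\sum_ft_f|f\rangle\langle f|$. Let $\Pi_f$ be the spectral projector of $\omega_B$ onto eigenvalues at most $2^{-z}t_f$, and put
$$
|\omega'\rangle=\sum_f\big(\Pi_f\otimes|f\rangle\langle f|\big)|\omega\rangle .
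$$
Then $\||\omega\rangle-|\omega'\rangle\|^2=\Pr[Z<z]$.

Let $X$ and $N$ be the marginals of the vector $\omega_E^{-1/4}|\omega'\rangle$ on $R_0E$ and on $B$. They have the same nonzero eigenvalues. With $\omega^f=\langle f|\omega_{BE}|f\rangle$, we have $N=\sum_ft_f^{-1/2}\,\Pi_f\omega^f\Pi_f$. If $t_f\le t_{f'}$, then $\Pi_f\le\Pi_{f'}$. Hence
$$
\begin{aligned}
\operatorname{Tr}X^2=\operatorname{Tr}N^2&\le2\sum_{t_f\le t_{f'}}t_f^{-1}\operatorname{Tr}\big[\Pi_f\omega^f\Pi_f\,\omega^{f'}\big]\\
&\le2\sum_ft_f^{-1}\operatorname{Tr}\big[\omega^f\,\Pi_f\omega_B\Pi_f\big]\le2^{1-z}.
\end{aligned}\tag{A1}
$$

Let $\Gamma:R_0\to R$, with $\dim R=M$, have independent circular complex Gaussian entries of variance $1/M$. Put $|\phi\rangle=\Gamma|\omega\rangle$ and $|\phi'\rangle=\Gamma|\omega'\rangle$. Since $\mathbb E\,\Gamma^\dagger\Gamma=I$,
$$
\mathbb E\,\||\phi\rangle\|^2=1,\qquad\mathbb E\,\||\phi\rangle-|\phi'\rangle\|^2=\Pr[Z<z].
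$$

The operator $\Theta=\phi'_{RE}-\pi_R\otimes\omega'_E$ has mean zero. By the Gaussian fourth-moment formula, each of the $M^2$ blocks of $\omega_E^{-1/4}\Theta\,\omega_E^{-1/4}$ with respect to $R$ has expected squared Hilbert–Schmidt norm $M^{-2}\operatorname{Tr}X^2$. Hölder's inequality and Eq. (A1) give
$$
\mathbb E\|\Theta\|_1\le\sqrt M\;\mathbb E\big\|\omega_E^{-1/4}\Theta\,\omega_E^{-1/4}\big\|_2\le\big(2M\,2^{-z}\big)^{1/2}. \tag{A2}
$$

Fix $\Gamma$. By Uhlmann's theorem and the Powers–Størmer inequality, some isometry $J:B\to B_0B_1$ maps $|\phi'\rangle$ to within distance $\|\Theta\|_1^{1/2}$ of a vector $|\Psi\rangle_{RB_0}|\chi\rangle_{B_1E}$. Thus
$$
\|(I-\Psi)J|\phi\rangle\|\le\||\phi\rangle-|\phi'\rangle\|+\|\Theta\|_1^{1/2}. \tag{A3}
$$
Let $\eta$ denote the right side of Eq. (5). By Minkowski's inequality, the right side of Eq. (A3) has mean square at most $\eta^2=\eta^2\,\mathbb E\||\phi\rangle\|^2$. Some $\Gamma$ with $|\phi\rangle\ne0$ therefore satisfies $\|(I-\Psi)J|\phi\rangle\|\le\eta\,\||\phi\rangle\|$.

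Because $\Gamma$ acts only on the reference, the normalized vector $|\phi\rangle$ is the output of an admissible preparation. Applying $J$ and discarding $B_1$ decodes it with $1-F\le\eta^2$. ∎

## Appendix B: Entanglement transmission

The results also hold when the reference must start maximally entangled with the encoded system, with $\varepsilon_m$ replaced by $4\varepsilon_m$ in Theorem 3. The conversion is standard [23].

Our codes use a pure preparation $\psi_{RA^n}$ and have $M\le\dim A^n$ for large $n$. If $F\ge1-\varepsilon$, then $\psi_R$ has fidelity at least $1-\varepsilon$ with $\pi_R$. By Uhlmann's theorem, $\psi$ lies within purified distance $\sqrt\varepsilon$ of an isometric encoding of half of $\Psi$. With this encoding and the same decoder, the triangle inequality bounds the error by $4\varepsilon$. Every transmission code is a generation code, so Eq. (29) still applies and Theorem 4 holds unchanged.
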